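# ON THE PROBLEM OF NECESSARY AND SUFFICIENT CONDITIONS FOR ONE-SIDED UNIFORM CONVERGENCE OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the kernel estimate based on a sample from an arbitrary distribution $F$ on $R^p$. The kernel is a bounded, radially non-increasing density with compact support, and $h_n\to0$, $\inf h_{n+1}/h_n>0$. Suppose only that $\sup_x(\hat f_n(x)-g(x))^+\to0$ in probability for some density $g$. What does this force upon $F$? We show that $F$ has density $g$, and that the densities which occur are exactly those that are superharmonic up to a uniformly vanishing error at small scales. They may be discontinuous and unbounded, and we find the best exponents for their growth and integrability. The convergence holds for all of them if and only if $\liminf nh_n/\log^2n>0$ for $p=1$, $\liminf nh_n^2/\log^3n>0$ for $p=2$, and $nh_n^{2p-2}\to\infty$ for $p\ge3$. A pole of order $\alpha\in(0,p-2)$ is possible if and only if $nh_n^{p+2\alpha/(\alpha+2)}/\log n\to\infty$.

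---

Let $X_1,X_2,\dots$ be independent observations from a distribution $F$ on $R^p$, which is not assumed to have a density, and put

$$\hat f_n(x)=n^{-1}h_n^{-p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1}$$

Schuster [1] discovered, for $p=1$ and suitable $K$ and $h_n$, that

$$\sup_x|\hat f_n(x)-g(x)|\to0\quad\text{a.s.}\tag{2}$$

can hold only if $g$ is a uniformly continuous density of $F$. His assumptions were weakened by Chen (see [2]). Cheng [2] then proved the result in every dimension, for every bounded integrable $K$ with $\int K=1$, when $h_n\to0$ and $nh_n^p\to\infty$.

Relation (2) says that the estimate neither overshoots nor undershoots. For some purposes only the first half matters, for instance if $\{\hat f_n>c+\varepsilon\}$ is to contain no point where the density is below $c$. So let $g:R^p\to[0,\infty]$ be a Borel function with $\int g=1$, and suppose only that

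$$Z_n\triangleq\sup_x(\hat f_n(x)-g(x))^+\to0\quad\text{in probability.}\tag{3}$$

Which $F$ and $h_n$ are now possible? We know of no earlier treatment of this question. Unlike the answer for (2), the answer for (3) changes with the dimension. Throughout we assume that

(i) $K$ is a bounded probability density, is a non-increasing function of the Euclidean norm $|x|$, and vanishes for $|x|>1$;

(ii) $h_n>0$, $h_n\to0$ and $\inf_nh_{n+1}/h_n>0$.

Let $A_rg(x)$ be the mean of $g$ over the closed ball $B(x,r)$. Denote by $\mathcal S$ the class of densities $g:R^p\to[0,\infty]$ such that

$$\omega(r)\triangleq\sup_{0<s\le r}\ \sup_x\,(A_sg(x)-g(x))^+\to0\quad\text{as }r\to0.\tag{4}$$

Our results are the following four theorems.

**Theorem 1.** *Under* (i) *and* (ii), *if* (3) *holds, then $nh_n^p\to\infty$, $F$ has density $g$, and $g\in\mathcal S$.*

**Theorem 2.** *Under* (i) *and* (ii), *in order that* (3) *hold whenever $F$ has a density $g\in\mathcal S$, it is necessary and sufficient that*

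$$\liminf_{n\to\infty}\frac{nh_n^p}{\log^{p+1}n}>0\quad(p=1,2),\qquad nh_n^{2p-2}\to\infty\quad(p\ge3).\tag{5}$$

*The convergence is then almost sure if $p\le2$, and also if $p\ge3$ and $nh_n^{2p-2}/\log n\to\infty$.*

**Theorem 3.** *Let $g\in\mathcal S$ and $r\to0$.*

(a) *If $p=1,2$, then $\sup_xA_rg(x)=o(\log^p(1/r))$, the function $u=(1+g)^{1/p}$ satisfies $\sup_x(A_ru(x)-\inf_{B(x,r)}u)\to0$, and $\exp(Mg^{1/p})$ is locally integrable for every $M$.*

(b) *If $p\ge3$, then $\sup_xA_rg(x)=O(r^{2-p})$, and $g\in L^q$ for $1\le q<p/(p-2)$.*

*The exponents of growth and integrability are best possible: up to normalization, $\mathcal S$ contains $(\log^+(1/|x|))^a$ if $0<a<p\le2$, and $(|x|^{2-p}-1)^+$ if $p\ge3$.*

**Theorem 4.** *Assume* (i), (ii) *and $0<\alpha<p-2$. There exist $F$ and $g$ satisfying* (3), *with $F(B(0,r))\asymp r^{p-\alpha}$ as $r\to0$, if and only if*

$$nh_n^{p+2\alpha/(\alpha+2)}/\log n\to\infty.\tag{6}$$

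*Under* (6), *$Z_n\to0$ a.s. when $F$ has the density $g(x)=c(|x|^{-\alpha}-1)^+$.*

Thus $\mathcal S$, which does not depend on $K$, takes the place of the uniformly continuous densities. The closest statistical work on unbounded densities is that of Kim, Shin, Rinaldo and Wasserman [3]. For a pole $|x|^{-\alpha}$ they find that $\sup|\hat f_n-E\hat f_n|$ has order $(nh_n^{p+\alpha})^{-1/2}$, up to a logarithm. Condition (6) allows this quantity to tend to infinity, because the bias absorbs the random error.

The property of $u$ in Theorem 3(a) is Korey's vanishing lower oscillation [4], a variant of the class BLO of Coifman and Rochberg [5]. The case $\omega\equiv0$, without the requirement $\int g=1$, is that of the fixed points of the centred maximal operator. There the exponent $p/(p-2)$ appears in the work of Korry [6] and of Martín and Soria [7].

The proofs rest on seven lemmas, of which Lemma 2 is the main one. We write $h=h_n$, $\lambda_n=nh^p/\log n$, $L=K(0)$, and $W_r(x)=r^{-p}W(x/r)$ for a kernel $W$. Lebesgue measure is denoted by $|E|$, and $c,C$ are positive constants that may change from line to line. The probability space is taken to be complete, so that our suprema are measurable.

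We shall use two elementary facts. First, $K=\int_0^L1_{\{K>s\}}ds$ is a mixture of indicators of balls, so

$$K_h*g\le g+\omega(h).\tag{7}$$

Second, the mean of a smooth $u$ over the sphere of radius $s$ has derivative $(s/p)A_s\Delta u$ in $s$. Integrating, we find $\kappa>0$ and a radial probability density $\Gamma$ supported in $B(0,1)$, both depending only on $K$, such that

$$K_h*u-u=\kappa h^2\,\Gamma_h*\Delta u.\tag{8}$$

**Lemma 1.** *If* (3) *holds, then $F$ has density $g$, $nh^p\to\infty$, and $\sup_x(K_{h_n}*g(x)-g(x))^+\to0$.*

*Proof* Let $\zeta\ge0$ be continuous with compact support. Then $\int\zeta\hat f_n\to\int\zeta\,dF$ a.s., while $\int\zeta\hat f_n\le\int\zeta g+Z_n\int\zeta$. Hence $dF\le g\,dx$, and equality holds because both have mass one.

Suppose that $nh^p\to b<\infty$ along a subsequence. If $b=0$, then $Z_n\ge L/(nh^p)-g(X_1)\to\infty$. If $b>0$, take a Lebesgue point $x$ with $0<g(x)<\infty$, and $\rho>0$ such that $\inf_{B(0,\rho)}K>0$. The number of observations in $B(x,\rho h)$ has a Poisson limit with positive mean, so $P(\hat f_n(x)>g(x)+1)\not\to0$. Both cases contradict (3).

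Finally, as in [2], we test the convergence at non-random points. Let $V=nh^p\hat f_n(x)$ and $\sigma^2=\operatorname{Var}V$. If $\sigma\ge4L$, the Berry–Esseen inequality gives $P(V\ge EV)\ge1/4$. If $\sigma<4L$, Chebyshev's inequality gives $P(V\ge EV-8L)\ge3/4$. So as soon as $P(Z_n>\varepsilon)<1/4$, we have $E\hat f_n(x)\le g(x)+\varepsilon+8L/(nh^p)$ for every $x$. This proves the lemma.

**Lemma 2.** *Let $u$ be locally integrable, $\varepsilon\ge0$, $r>0$ and $0<\gamma<1$. Suppose that every interval $[\gamma s,s]$, $0<s\le r$, contains an $h$ with $K_h*u\le u+\varepsilon$ a.e. Let $G\ge0$ be a $C^1$ function with compact support, which is $C^4$ on $\Omega=\{G>0\}$ and satisfies there $|\partial^aG|\le r^{-|a|}$ for $|a|\le4$. Then*

$$\int u\,\Delta G\le C\varepsilon r^{-2}|\Omega|,\tag{9}$$

*where $C$ depends only on $K$ and $\gamma$.*

The point is that the bound does not involve the size of $u$. We shall write $G$ exactly as a positive superposition of translates of the functions $\Gamma_h$. The localization according to the size of $G$ is in the spirit of Fefferman and Phong [8].

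*Proof* By scaling and mollifying we may take $r=1$ and $u$ smooth. Call $h$ admissible if $K_h*u\le u+\varepsilon$. By (8), $\Gamma_h*\Delta u\le\varepsilon/(\kappa h^2)$ for such $h$.

The gradient of $G$ vanishes off $\Omega$, and is therefore Lipschitz on $R^p$. Since $G\ge0$, it follows that $|\nabla G|^2\le CG$. Hence $d=\sqrt G\le1$ is Lipschitz, with a constant depending only on $p$. For functions on $\Omega$ put

$$\|R\|_i=\max_{|a|\le i}\ \sup_\Omega\ d^{|a|-2}|\partial^aR|.$$

Then $\|G\|_0\le1$ and $\|G\|_4\le C$.

Take a smooth $\chi\ge0$ supported in $(1/4,4)$, with $\sum_{j\in Z}\chi(4^jt)=1$ for $t>0$. The functions $\chi_j=\chi(4^jG)$, $j\ge0$, sum to one on $\Omega$. They are supported in $\{2^{-j-1}\le d\le2^{-j+1}\}$, and $|\partial^a\chi_j|\le C2^{j|a|}$ for $|a|\le4$. For small $\tau>0$ choose admissible $s_j\in[\gamma\tau2^{-j},\tau2^{-j}]$ and define

$$TR=\sum_{j\ge0}\Gamma_{s_j}*(\chi_jR),\qquad D=I-T.$$

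As $d$ is Lipschitz, the $j$th term is supported in $\{2^{-j-2}\le d\le2^{-j+2}\}$, so the terms have bounded overlap. Since $\Gamma$ is even, Taylor's formula gives $|w-\Gamma_s*w|\le Cs^2\sup|\nabla^2w|$. Applying this, and the trivial bound $2\sup|w|$, to the derivatives of $\chi_jR$, we obtain

$$\|DR\|_4\le C\|R\|_4,\qquad\|DR\|_i\le C\tau^2\|R\|_{i+2}\quad(i=0,2),\tag{10}$$

with $C$ independent of $\tau$.

Let $\theta>0$ be small, and let $T_k,D_k$ correspond to $\tau=\theta^{k+1}$. Starting from $E_0=0$, define

$$P_k=(\theta^{3k}-\theta^{3k+3})G+E_k,\qquad S_k=P_k+D_kP_k,\qquad E_{k+1}=D_k^2P_k.$$

Then $T_kS_k=P_k-E_{k+1}$, whence

$$\sum_{k<N}T_kS_k=(1-\theta^{3N})G-E_N.\tag{11}$$

By (10) and induction, $\|P_k\|_4\le C^{k+1}$. Consequently $\|E_k\|_2\le(C\theta^2)^k$ and $\|E_k\|_0\le(C\theta^4)^k$ for $k\ge1$, with $C$ independent of $\theta$. For small $\theta$ and all $k\ge0$ it follows that

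$$\|S_k-\theta^{3k}G\|_0\le\theta^{3k+3}+\|E_k\|_0+C\theta^{2k+2}(\theta^{3k}+\|E_k\|_2)\le C\theta^{3k+1}.$$

Fix $\theta$ so small that $C\theta\le1$ for all these constants. Since $G=d^2$, we get $0\le S_k\le2\theta^{3k}G$. Therefore

$$\int\Delta u\cdot T_kS_k=\sum_j\int(\Gamma_{s_j}*\Delta u)\chi_jS_k\le C\varepsilon\theta^{k-2}\sum_j\int4^jG\chi_j\le C\varepsilon\theta^{k-2}|\Omega|.$$

Sum over $k$ and use (11). Since $E_N\to0$ uniformly on $\Omega$ and $\int G\Delta u=\int u\Delta G$, we obtain (9).

For the next two lemmas, fix a smooth, radially non-increasing probability density $\varphi$ which is positive exactly on $\{|x|<2\}$. For $g\in\mathcal S$ put

$$m(x,t)=\varphi_r*g(x),\qquad r=e^{-t},$$

and let primes denote derivatives in $t$. Clearly $cA_rg\le m\le g+\omega(2r)$. Since $g$ is integrable, $m$ and its derivatives are bounded uniformly in $x$ when $t$ stays bounded. Also $\omega$ is bounded on $(0,\infty)$, because $A_sg\le Cs^{-p}$.

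**Lemma 3.** *If $g\in\mathcal S$, there is a bounded non-increasing function $\eta(t)$, tending to zero as $t\to\infty$, such that for all $x$ and $t$*

$$m'\ge-\eta,\qquad m''\le(p-2)m'+\eta,\tag{12}$$

$$e^{-t}|\nabla_xm'(x,t)|\le C\big(|m'(x,t-1)|+\eta(t)\big).\tag{13}$$

*Proof* Put $\Lambda(G)=-\int g\Delta G$ and $[G]=r^{2-p}\Lambda(G((\cdot-x)/r))$. By (7) and Lemma 2, $[G]\ge-C_G\,\omega(r)$ for each smooth $G\ge0$ with compact support.

Let $\psi\ge0$ be the smooth function with compact support for which $\nabla\psi(z)=-z\varphi(z)$. It is positive exactly on $\{|z|<2\}$. We have $\partial_t\varphi_r=(p\varphi+z\cdot\nabla\varphi)_r=-(\Delta\psi)_r$, and so

$$m'=[\psi],\qquad m''=(p-2)[\psi]-[\,|z|^2\varphi\,],\qquad r\,\partial_{x_i}m'=-[\partial_i\psi].$$

The first two identities give (12) with $\eta(t)=C\omega(e^{-t})$. For large $C_0$ both functions $C_0\psi(\cdot/e)\pm\partial_i\psi$ are non-negative, and $[\psi(\cdot/e)]=e^{p-2}m'(x,t-1)$. This gives (13).

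**Lemma 4.** *Let $p\ge3$, $q_0=p/(p-2)$ and $g\in\mathcal S$. Then for all $r=e^{-t}>0$ and $a>0$,*

$$m(x,t)\le Cr^{2-p},\qquad|\{x:m(x,t)>ar^{2-p}\}|\le Cr^pa^{-2q_0}.$$

*Proof* By (12), $(e^{-(p-2)t}m')'\le Ce^{-(p-2)t}$. Two integrations give $m\le C_1r^{2-p}$ for $r\le1$. For $r>1$ this follows from $m\le Cr^{-p}$.

Let $x_1,\dots,x_N$ be points at mutual distances at least $4r$, with $m'(x_i,t)>\tau>0$. Put $G_0=\sum_i\psi((\cdot-x_i)/r)$, so that $\Lambda(G_0)\ge N\tau r^{p-2}$. For $j\ge1$, by mollifying an indicator, construct $G_j$ with values in $[0,\psi(0)]$ which equals $\psi(0)$ within distance $2^jr$ of $\{x_1,\dots,x_N\}$, vanishes beyond distance $2^{j+1}r$, and has derivatives of order $k\le4$ bounded by $C(2^jr)^{-k}$. Then $G_{j+1}\ge G_j$ for $j\ge0$, and Lemma 2 gives

$$\Lambda(G_j)\le\Lambda(G_{j+1})+CN(2^jr)^{p-2}.$$

Also $\Lambda(G_j)\le C(2^jr)^{-2}$, since $\int g=1$. Summing up to the first $j\ge0$ with $2^jr\ge N^{-1/p}$, we get $N\tau r^{p-2}\le CN^{2/p}$, that is, $Nr^p\le C\tau^{-q_0}$. Taking a maximal system of points, we conclude that

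$$|\{x:m'(x,t)>\tau\}|\le C\tau^{-q_0}\quad\text{for all }t\text{ and all }\tau>0.\tag{14}$$

In the second assertion we may suppose $a<C_1$. Define $l$ by $C_1e^{-(p-2)l}=a/2$, so that $0<l\le C/a$. If $m(x,t)>ar^{2-p}$, then $\int_{t-l}^t(m'(x,s))^+ds>ar^{2-p}/2$. Weak $L^{q_0}$ is normable since $q_0>1$, and by (14) this integral has norm at most $Cl$ in that space. So the measure in question is at most $C(lr^{p-2}/a)^{q_0}\le Cr^pa^{-2q_0}$.

**Lemma 5.** *Let $F$ have density $g$.*

(a) *Almost surely, for all large $n$ and all $x$,*

$$|\hat f_n(x)-E\hat f_n(x)|\le C\big(\sqrt{A_hg(x)/\lambda_n}+1/\lambda_n\big).$$

(b) *Let $Q$ be a cube and $Q^h$ its closed $h$-neighbourhood. If $F(Q^h)\le th^p$ with $t\ge1$, then*

$$P\big(\sup_Q|\hat f_n-E\hat f_n|>\varepsilon\big)\le C\exp(-cnh^p/t),$$

*where $c$ and $C$ depend only on $K$ and $\varepsilon$.*

*Proof* These are standard consequences of two inequalities for the empirical measure $F_n$ on the Vapnik–Chervonenkis class of balls $B$. The first ([9], Theorem 5.1) implies that, outside an event of probability $Cn^Ce^{-ny^2/4}$, all balls satisfy $|F_n(B)-F(B)|\le y\sqrt{F(B)}+y^2$. Take $y^2$ to be a large multiple of $n^{-1}\log n$ and integrate over the level sets of $K$. The Borel–Cantelli lemma gives (a).

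The second [10] states that $P(\sqrt n\sup_B|F_n(B)-F(B)|>y)\le Ce^{-y^2}$, with $C$ depending only on $p$. Let $\nu$ be the number of observations in $Q^h$. Given $\nu$, they form a sample from $H=F(\cdot\,|Q^h)$, with empirical measure $H_\nu$, and

$$nh^p\sup_Q|\hat f_n-E\hat f_n|\le L|\nu-E\nu|+L\nu\sup_B|H_\nu(B)-H(B)|.$$

We may suppose $\varepsilon\le L$. By Bernstein's inequality, the first term is at most $\varepsilon nh^p/2$ outside an event of probability $2\exp(-cnh^p/t)$. In that case $\nu\le2tnh^p$, and the inequality of [10], applied conditionally to the second term, gives (b).

**Lemma 6.** *Let $F$ have density $g$, and let $nh^p\to\infty$ and $\delta>0$. Suppose that along a subsequence $g\ge t_n$ on $N_n$ disjoint balls $B(x_{ni},h_n)$, where $t_n\to\infty$, $N_n\to\infty$ and $t_n\log N_n\ge\delta nh^p$. Then along this subsequence*

$$P\big(\max_i(\hat f_n(x_{ni})-E\hat f_n(x_{ni}))>c\sqrt\delta\,\big)\to1,$$

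*where $c$ depends only on $K$.*

*Proof* Keep at most $\lceil\exp(\delta nh^p\sqrt{t_n})\rceil$ of the balls. The hypotheses are preserved, and now $\log N_n=o(nh^pt_n)$. Let $V_i=nh^p\hat f_n(x_{ni})$. By Schwarz's inequality and the fact that $\sup_xF(B(x,h))\to0$,

$$\sigma_i^2\triangleq\operatorname{Var}V_i\ge n\big(1-F(B(x_{ni},h))\big)EK^2\Big(\frac{x_{ni}-X_1}h\Big)\ge cnh^pt_n.\tag{15}$$

Kolmogorov's lower exponential bound ([11], Lemma 8.1) gives $P(V_i-EV_i>y)\ge\exp(-y^2/\sigma_i^2)$ when $y/\sigma_i$ is large enough and $yL/\sigma_i^2$ is small enough. It applies to $y_i=\sigma_i(\frac12\log N_n)^{1/2}$ and yields the lower bound $N_n^{-1/2}$.

Each observation contributes to $(V_i)$ a non-negative vector with at most one non-zero coordinate. Such vectors are negatively associated, and so are their independent sums [12]. Hence

$$P(V_i-EV_i\le y_i\text{ for all }i)\le(1-N_n^{-1/2})^{N_n}\to0.$$

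Since $y_i\ge c\sqrt\delta\,nh^p$, the lemma follows.

**Lemma 7.** *Let $p\le2$. Let $M(t)$ be continuous, non-decreasing, zero for $t\le0$ but not identically zero, and smooth for large $t$, with $M^{(p)}(t)\to0$ as $t\to\infty$. Put $g(x)=M(\log(1/|x|))$ and $g(0)=\infty$. Then $g/\int g\in\mathcal S$.*

*Proof* The function $g$ is integrable, and uniformly continuous outside any neighbourhood of $0$. So it suffices to show that $A_rg(x)\le g(x)+C\varepsilon$ when $|x|>0$ and $r$ are so small that $|M^{(p)}|\le\varepsilon$ at all the arguments involved.

If $r\le|x|/2$, this follows from the bound $|g'|\le2\varepsilon/|x|$ (for $p=1$) or $\Delta g\le4\varepsilon/|x|^2$ (for $p=2$) on $B(x,r)$.

If $r>|x|/2$, put $a=\max(|x|,r/2)$, $s=\log(1/a)$ and $z(y)=\log(a/|y|)$. Then $M(s)\le g(x)$ and $A_r(z^2)(x)\le C$. For $p=1$ use $g\le M(s)+\varepsilon|z|$. For $p=2$ use $g\le M(s)+M'(s)z+\varepsilon z^2/2$ together with $A_rz(x)\le0$. The last inequality holds because the mean of $\log|y|$ over $B(x,r)$ is at least $\log|x|$, and also at least its mean over $B(0,r)$, which is $\log r-\frac12>\log(r/2)$.

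**Proof of Theorem 1.** By Lemma 1 it remains to prove (4). Let $\varepsilon>0$ and $\gamma=\inf h_{n+1}/h_n$. If $n$ is the last index with $h_n>s$, then $h_{n+1}\in[\gamma s,s]$, and $n\to\infty$ as $s\to0$. So by Lemma 1, for all small $r$ the hypothesis of Lemma 2 holds for $u=g$, with $K_h*g\le g+\varepsilon$ everywhere. Rescale so that $r=1$.

Let $k=p+5$ and let $J$ be the $k$-fold convolution of $K$ with itself. The Fourier transform of $K$ is $O(|\xi|^{-1})$, so $J\in C^4$. Moreover $J$ is radially non-increasing. Choose an admissible $h\in[\gamma/2k,1/2k]$. Then $J_h$ is supported in $B(0,1/2)$, and

$$J_h*g\le g+k\varepsilon.\tag{16}$$

Put $B=B(0,1)$ and $\mu(s)=\int_{B(0,s)}J_h$. Let $G$ be the continuous radial function which vanishes off $B$ and has radial derivative

$$\frac{s^p-\mu(s)}{p|B|s^{p-1}},\qquad0<s<1.$$

Then $G\in C^1$ and $\Delta G=|B|^{-1}1_B-J_h$. The ratio $\mu(s)/s^p$ is non-increasing and equals one at $s=1$, so $G\ge0$. Inside $B$, $G$ is the sum of a quadratic polynomial and a Newtonian potential of $J_h$. Hence its derivatives up to order four are bounded there in terms of $K$ and $\gamma$. Lemma 2, applied to a multiple of $G(\cdot-x)$, gives

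$$A_1g(x)-J_h*g(x)\le C\varepsilon\quad\text{for every }x.$$

Together with (16), and on returning to the original scale, this shows that $A_rg\le g+C\varepsilon$ for all small $r$. Theorem 1 is proved.

We prove Theorem 3 next, since Theorem 2 depends on it.

**Proof of Theorem 3.** (a) All estimates below are uniform in $x$, and $t\to\infty$. If $p=1$, (12) gives $(e^tm')'\le e^t\eta$ and $m'\ge-\eta$. Hence $m'=o(1)$ and $m=o(t)$.

If $p=2$, then $m''\le\eta$, so $m=o(t^2)$. For $0<l\le t/2$, Taylor's formula gives

$$0\le m(x,t-l)\le m(x,t)-lm'(x,t)+\tfrac12\eta(t/2)l^2.$$

For any fixed $A$ and all large $t$ we may take $l=A\sqrt{1+m(x,t)}$. This gives $m'\le(A^{-1}+o(1))\sqrt{1+m}$.

In both cases we have proved the growth estimate, and also

$$|m'(x,t)|\le\xi(t)(1+m(x,t))^{1-1/p},\qquad t\ge-1,$$

where $\xi$ is bounded and tends to zero. By (12), $m(x,s-1)\le m(x,t)+C(1+t-s)$ for $s\le t$. Integrating (13), we therefore obtain

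$$\frac{e^{-t}|\nabla m(x,t)|}{(1+m(x,t))^{1-1/p}}\le Ce^{-t}+C\int_0^te^{s-t}(1+t-s)\big(\xi(s-1)+\eta(s)\big)ds\to0.$$

Thus $w=(1+m(\cdot,t))^{1/p}$ has gradient $o(1/r)$. For $|y-x|\le2r$, the bound $m\le g+\omega(2r)$ and Jensen's inequality give

$$u(y)\ge w(y)-o(1)\ge w(x)-o(1)\ge\varphi_r*u(x)-o(1).$$

Writing $b=\inf_{B(x,2r)}u$, we get $A_ru(x)-b\le C(\varphi_r*u(x)-b)=o(1)$, which proves the assertion on $u$. In particular, the BMO norm of $u$ on a cube tends to zero with the side of the cube. The John–Nirenberg inequality now shows that $e^{Mu}$ is locally integrable for every $M$.

(b) The growth estimate is contained in Lemma 4. For the integrability we compare $g$ with superharmonic functions on Calderón–Zygmund cubes, in the manner of [13]. Let $1<q<q_1<q_2<q_0$ and $W(\lambda)=\int(g-\lambda)^+$. For $\lambda\ge1$, consider the maximal dyadic cubes $Q$ on which the mean of $g$ exceeds $\lambda$. These means are at most $2^p\lambda$, and $g\le\lambda$ a.e. outside the cubes.

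Fix such a $Q$, and rescale the variable so that it has side one. This leaves $\sup\omega$ unchanged. Some $y\in Q$ has $g(y)\le2^p\lambda$, and hence $A_sg(y)\le C\lambda$ for all $s$. Put $\rho=\lambda^{-1/2}$ and $v=\varphi_\rho*g$. By Lemma 2, $\Delta v\le C\rho^{-2}=C\lambda$. So

$$v_1(x)=v(x)+C\lambda(16p-|x-y|^2)$$

is non-negative and superharmonic on $B(y,4\sqrt p)$. The weak Harnack inequality ([14], Theorem 8.18) gives

$$\|v\|_{L^{q_2}(Q)}\le C\inf_{B(y,\sqrt p)}v_1\le C\lambda.$$

Next, $g-v+C\ge0$. With a smooth cut-off $\zeta\ge1_Q$ of fixed shape, we therefore have

$$\int_Q(g-v)^+\le\int\zeta(g-v+C)\le C+\int g(\zeta-\varphi_\rho*\zeta)\le C+C\rho^2\lambda\le C.$$

For $A>1$ these two bounds yield

$$\int_Q(g-A\lambda)^+\le C(\lambda^{-1}+A^{1-q_2})\lambda|Q|\le C(\lambda^{-1}+A^{1-q_2})\int_Q(g-\lambda/2)^+.$$

This inequality is invariant under the rescaling. Sum it over $Q$ and fix $A$ large. For all large $\lambda$ we get $W(A\lambda)\le(2A)^{1-q_1}W(\lambda/2)$, so that $W(\lambda)=O(\lambda^{1-q_1})$. Since also $W\le1$, we conclude that $\int g^q=q(q-1)\int_0^\infty\lambda^{q-2}W(\lambda)d\lambda<\infty$.

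The examples for $p\le2$ come from Lemma 7. For $p\ge3$, $(|x|^{2-p}-1)^+$ is the superharmonic function $|x|^{2-p}$ minus a uniformly continuous function, so it satisfies (4). Theorem 3 is proved.

**Proof of Theorem 2.** *Sufficiency.* By (7) it is enough to show that $\sup|\hat f_n-E\hat f_n|\to0$. Condition (5) implies $\lambda_n\to\infty$, and $h\ge1/n$ for large $n$. If $p\le2$, Theorem 3 gives $\sup A_hg=o(\log^pn)=o(\lambda_n)$. If $p\ge3$ and $nh^{2p-2}/\log n\to\infty$, it gives $\sup A_hg=O(h^{2-p})=o(\lambda_n)$. In both cases Lemma 5(a) yields almost sure convergence.

Now let $p\ge3$, and suppose only that $b_n=nh^{2p-2}\to\infty$. Divide $R^p$ into cubes $Q$ of side $h$, and put $t_Q=h^{-p}F(Q^h)$. On the cubes with $t_Q\le1$ we have $A_hg\le C$, so Lemma 5(a) deals with all of them at once.

If $2^{i-1}<t_Q\le2^i$ with $i\ge1$, then $\varphi_r*g>c2^i$ on $Q$, where $r=(1+\sqrt p)h$. By Lemma 4 there are at most $Ca_i^{-2q_0}$ such cubes, where $a_i=2^ih^{p-2}$. By Lemma 5(b), the probability that $|\hat f_n-E\hat f_n|$ exceeds $\varepsilon$ on some cube with $t_Q>1$ is at most

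$$C\sum_{i\ge1}a_i^{-2q_0}\exp(-cb_n/a_i)\le Cb_n^{-2q_0}\to0.$$

*Necessity.* By Lemma 1, $nh^p\to\infty$. If $p\ge3$, take $g=c(|x|^{2-p}-1)^+$ and $|x_n|=2h$. For large $n$, $g$ is harmonic and at least $ch^{2-p}$ on $B(x_n,h)$. So $E\hat f_n(x_n)=g(x_n)$ and, as in (15), $\operatorname{Var}(nh^p\hat f_n(x_n))\ge cnh^2\to\infty$. Hence $\hat f_n(x_n)-g(x_n)$ is centred and asymptotically normal, with variance at least $c/b_n$. Thus (3) forces $b_n\to\infty$.

If $p\le2$, suppose that $nh^p/\log^{p+1}n\to0$ along a subsequence. Along it, $\log(1/h)\ge\frac13\log n$ eventually. So we can choose $n_k$ such that the numbers $l_k=\log(1/h_{n_k})\ge1$ satisfy $l_{k+1}\ge8l_k$ and

$$\delta_k\triangleq\max\big(n_kh_{n_k}^pl_k^{-p-1},\ l_k^{-1/2}\big)\to0.$$

Let $\sigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Put

$$M(t)=\sum_k\delta_kl_k^p\,\sigma(t/l_k).$$

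Then $M^{(p)}=O(\delta_k)$ on $[l_k/8,l_k/4]$, and $M^{(p)}=0$ outside these intervals. So Lemma 7 provides a density $g\in\mathcal S$.

For $n=n_k$, this density equals a constant $t_n\ge c\delta_kl_k^p\to\infty$ on the set $h\le|x|\le h^{1/4}$. For large $k$ that set contains $N_n\ge h^{-1/2}$ disjoint balls of radius $h$, and $E\hat f_n=g$ at their centres. Since $t_n\log N_n\ge c\delta_kl_k^{p+1}\ge cnh^p$, Lemma 6 contradicts (3). Theorem 2 is proved.

**Proof of Theorem 4.** Put $\beta=2\alpha/(\alpha+2)$, so that (6) reads $h^\beta\lambda_n\to\infty$.

*Sufficiency.* Let $g=c(|x|^{-\alpha}-1)^+$. On $|x|>1/2$ we have $\hat f_n\to g$ uniformly a.s., by uniform continuity and Lemma 5(a). Let $0<|x|\le1/2$ and $h<1/2$. In the sense of distributions,

$$-\Delta|y|^{-\alpha}=\alpha(p-2-\alpha)|y|^{-\alpha-2}.$$

Applying (8) to mollifications of this function, we get $g(x)-E\hat f_n(x)\ge ch^2(|x|+h)^{-\alpha-2}$. Also $A_hg(x)\le C(|x|+h)^{-\alpha}$. Put $z=(|x|+h)^{-\alpha}/\lambda_n$. By Lemma 5(a), almost surely for large $n$ and all such $x$,

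$$\hat f_n(x)-g(x)\le Cz^{1/2}-c(h^\beta\lambda_n)^{2/\beta}z^{2/\beta}+C/\lambda_n.$$

Since $2/\beta>1/2$, the supremum of the right side over $z>0$ tends to zero.

*Necessity.* Suppose that (3) holds, that $F(B(0,r))\asymp r^{p-\alpha}$, and that $h^\beta\lambda_n\le C$ along a subsequence. We work along this subsequence, where $\log(1/h)\ge c\log n$ for large $n$. By Theorem 1, $F$ has density $g\in\mathcal S$. Fix $A\ge1$ and put $r=Ah^{2/(\alpha+2)}$, so that $r\to0$ and $r/h\to\infty$. In what follows $n$ is large, and the constants do not depend on $A$.

For $y\in B(0,2r)$ we have

$$g(y)\ge A_{3r}g(y)-\omega(3r)\ge cr^{-\alpha}=cA^{-\alpha}h^{-\beta}\triangleq t_n.$$

Let $U=g-K_h*g$, so that $U\ge-\omega(h)$ by (7). Take a smooth $\zeta$ with $1_{B(0,r)}\le\zeta\le1_{B(0,2r)}$ and $|\nabla^2\zeta|\le Cr^{-2}$. Then

$$\int_{B(0,r)}U^+\le\int g(\zeta-K_h*\zeta)+C\omega(h)r^p\le C(h/r)^2F(B(0,3r))+o(r^p)\le CA^{-2-\alpha}r^p.$$

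Hence $U\le CA^{-2-\alpha}$ on at least half of $B(0,r)$. In this set choose $N_n\ge c(r/h)^p$ points at mutual distances at least $3h$. Then $\log N_n\ge c\log n$, and so

$$t_n\log N_n\ge cA^{-\alpha}h^{-\beta}\log n\ge cA^{-\alpha}nh^p.$$

By Lemma 6, $Z_n\ge cA^{-\alpha/2}-CA^{-2-\alpha}$ with probability tending to one. For large $A$ this bound is positive, contrary to (3). Theorem 4 is proved.

**Note** The other half of (2) can be treated in the same way. Suppose that $\sup_x(g-\hat f_n)^+\to0$ in probability. As in Lemma 1, $F$ has density $g$. Also $nh^p\to\infty$, since otherwise the ball $B(x,h)$ about a Lebesgue point with $g(x)>0$ would be empty with probability not tending to zero. The last step of Lemma 1 then gives $g\le K_h*g+o(1)$ uniformly, so $g$ is bounded. The proof of Theorem 1, applied to $-g$, gives $\sup_x(g-A_rg)^+\to0$. Conversely, this property and $\lambda_n\to\infty$ imply $\sup_x(g-\hat f_n)^+\to0$ a.s., by Lemma 5(a). When both halves hold, $A_rg\to g$ uniformly, and we recover the uniform continuity of [1] and [2] under (i) and (ii). We have not determined the one-sided classes for kernels that are signed, non-radial or of unbounded support.

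**References**

[1] Schuster, E. F., Estimation of a probability density function and its derivatives, *Ann. Math. Statist.*, **40** (1969), 1187–1195.

[2] Cheng Ping, On the problem of necessary conditions ensuring uniform convergence of kernel density estimates, *Chin. Ann. of Math.*, **5B** (3) (1984).

[3] Kim, J., Shin, J., Rinaldo, A. and Wasserman, L., Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension, arXiv:1810.05935.

[4] Korey, M. B., A decomposition of functions with vanishing mean oscillation, *Contemp. Math.*, **277** (2001), 45–59.

[5] Coifman, R. R. and Rochberg, R., Another characterization of BMO, *Proc. Amer. Math. Soc.*, **79** (1980), 249–254.

[6] Korry, S., Fixed points of the Hardy–Littlewood maximal operator, *Collect. Math.*, **52** (2001), 289–294.

[7] Martín, J. and Soria, J., Characterization of rearrangement invariant spaces with fixed points for the Hardy–Littlewood maximal operator, *Ann. Acad. Sci. Fenn. Math.*, **31** (2006), 39–46.

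[8] Fefferman, C. and Phong, D. H., On positivity of pseudo-differential operators, *Proc. Nat. Acad. Sci. USA*, **75** (1978), 4673–4674.

[9] Boucheron, S., Bousquet, O. and Lugosi, G., Theory of classification: a survey of some recent advances, *ESAIM Probab. Stat.*, **9** (2005), 323–375.

[10] Alexander, K. S., Probability inequalities for empirical processes and a law of the iterated logarithm, *Ann. Probab.*, **12** (1984), 1041–1067.

[11] Ledoux, M. and Talagrand, M., *Probability in Banach Spaces*, Springer, 1991.

[12] Joag-Dev, K. and Proschan, F., Negative association of random variables, with applications, *Ann. Statist.*, **11** (1983), 286–295.

[13] Caffarelli, L. A. and Peral, I., On $W^{1,p}$ estimates for elliptic equations in divergence form, *Comm. Pure Appl. Math.*, **51** (1998), 1–21.

[14] Gilbarg, D. and Trudinger, N. S., *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
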